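# What Does a Shuffle Hide? The Weight Window for Static-Dynamic Disentanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the shuffle constraint of Simon, Frossard and De Vleeschouwer, in which a video is reconstructed from randomly permuted per-frame static codes. We ask what the optimal code contains as a function of the ratio $\gamma$ between the reconstruction and KL weights. If the KL term is charged on a pooled code, no ratio guarantees disentanglement outside a degenerate case. If it is charged on all the codes, the ratios that work form a window from $1$ to a threshold $\gamma^*$. For arbitrary dynamics, we determine $1-1/\gamma^*$ within a factor of two and show that the window is empty unless there are finitely many poses. For long videos with finitely many poses, we solve the optimization exactly. Every minimizer is a deterministic code that names the content and the $j$ rarest poses, and $\gamma^*$ is asymptotic to an explicit multiple of $T/\log T$ for $T$ frames.

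## 1 Introduction

Sequential disentanglement aims to split a video into a *static* code for its content and *dynamic* codes for its poses [2,3]. Simon et al. [1] propose a very economical way to do so. They estimate a static code from each frame and permute these estimates before decoding. Their Proposition 3 asserts that the result is disentangled once the reconstruction weight $\alpha$ greatly exceeds the KL weight $\beta$.

A permutation, however, only hides order. The decoder can still learn which poses occurred and how often. We therefore ask: **for which ratios $\alpha/\beta$ does the shuffle isolate the static factors, and what enters the static code when it fails?**

We find that the ratio must be bounded on both sides, often narrowly. For 8 frames and at least 1024 poses, it must lie between $1$ and $10/7$. For continuous poses no ratio works. In long videos, the first information to leak is the identity of the *rarest* poses, and the speed of the motion plays no role at leading order.

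## 2 Background

### 2.1 The Shuffled ELBO

In [1], a frame is an invertible function of static factors $s$ and dynamic factors $d_t$, which may depend on $s$. An encoder draws a code $f_t\sim q(\cdot|x_t)$ from each frame, and a conditional normalizing flow models the video given the permuted codes. For a uniform permutation $\pi$, the loss is

$$-\alpha\,\mathbb E\log p(x_{1:T}\mid f_{\pi(1)},\dots,f_{\pi(T)})+\beta\,\mathbb E\,KL\big(q(f|x_{1:T})\,\|\,p(f)\big),\tag{1}$$

with $q(f|x_{1:T})=\prod_t q(f_t|x_t)$. This product has two readings, and we treat both.

- **Pooled.** It is a normalized product of Gaussian experts on one code, as in [4]. This is what the description in [1] suggests.
- **Joint.** It is the joint law of the $T$ codes, and the prior is exchangeable. By convexity of KL, the negative of Eq. (1) is then a true evidence lower bound (ELBO) at $\alpha=\beta=1$.

### 2.2 Other Related Works

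Von Kügelgen et al. [5] identify content from paired views when its dimension is known. Federici et al. [6] and Kleinman et al. [7] align the posteriors of two views with a KL penalty. Németh [8] studies the opposite leak to ours, from content into style. None of these works determines the minimizers of a shuffled objective.

The joint reading gives an information bottleneck [9] in which one encoder acts separately on each frame. Bottleneck optima are generally stochastic, and determinism is usually obtained by changing the objective [10].

The information that survives a shuffle has been studied for permutation channels [11,12], permutation mixtures [13] and privacy [14]. Those works bound it for a given channel or class of channels. We need the exact optimum over all channels, including those that degenerate as $T$ grows. Our proofs use an entropy inequality of Bristiel and Caputo [15], a permanent bound of Han and Niles-Weed [13], and a divergence decomposition used by Tang and Polyanskiy [12].

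**Contributions:** We show that the guarantee stated in [1] fails and characterize when a correct one exists (Props. 1 and 2). Our main result finds the minimizers for long videos, simultaneously for all ratios $\alpha/\beta>1$ (Prop. 3). We also give a guarantee for a modified loss that covers continuous poses (Prop. 4).

## 3 Problem Formulation

**Video model:** We identify a frame with $X_t=(S,D_t)$ and write $X=X_{1:T}$, with $T\ge2$. The content $S$ takes finitely many values, at least two. The poses $D_t$ lie in a standard Borel space, with an arbitrary law given $S$. For a fixed content $s$, let $\mu$ be the law of the pose in a uniformly chosen frame. We assume it is not a point mass. Logarithms are natural.

**Shuffle model:** An encoder is any Markov kernel $q$ from frames to a Euclidean space. Let $Y_t=X_{\pi(t)}$ be the shuffled frames, and let $F_t\sim q(\cdot|Y_t)$ be their conditionally independent codes. Let $B$ be the *bag*, that is, the multiset of frames. Then $X\to B\to Y\to F$ is a Markov chain, and $I(X;F)=I(B;F)$. We consider encoders with $I(Y;F)<\infty$.

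Set $\gamma=\alpha/\beta$. We optimize Eq. (1) over the decoder and prior, subtract its optimal value without codes, and divide by $\beta$. The two readings become

$$\mathcal L^{\rm pool}_\gamma=I(X;\bar F)-\gamma I(B;F),\qquad \mathcal L_\gamma=I(Y;F)-\gamma I(B;F),\tag{2}$$

where $\bar F$ is drawn from the normalized product of the experts.

**Definition 1.** *An encoder is disentangled if $I(Y;F|S)=0$ and $H(S|F)=0$. The window is the set of $\gamma$ for which the minimizers of $\mathcal L_\gamma$ are exactly the disentangled encoders.*

Equivalently, the code law of a disentangled encoder depends only on $s$, and different contents have mutually singular code laws.

**Threshold:** Write $I_s$ for mutual information given $S=s$, and put $\Lambda_s=I_s(Y;F)-\gamma I_s(B;F)$. Since $S$ is a function of $B$,

$$\mathcal L_\gamma=-(\gamma-1)H(S)+(\gamma-1)H(S|F)+\sum_s P(S=s)\Lambda_s.\tag{3}$$

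The encoder can be chosen separately for each $s$, and appending $S$ to the code changes no $\Lambda_s$. For $\gamma>1$, an encoder is therefore optimal exactly when $H(S|F)=0$ and it minimizes every $\Lambda_s$. Define

$$\gamma^*_s=\inf_{q:\ I_s(Y;F)>0}\frac{I_s(Y;F)}{I_s(B;F)},\qquad \gamma^*=\min_s\gamma^*_s\in[1,\infty].$$

## 4 Method

We first decide when a window exists, then compute what is learned outside it.

### 4.1 Necessary and Sufficient Conditions for Disentanglement

**Pooled posterior:** We measure the failure to disentangle by $e(q)=H(S|\bar F)+\gamma I(Y;F|S)$.

**Proposition 1.** *Along every minimizing sequence of Gaussian encoders for $\mathcal L^{\rm pool}_\gamma$,*

$$\liminf e(q)\ge\begin{cases}(\gamma-1)H(B|S)&\text{if }\gamma>1,\\(1-\gamma)H(S)&\text{if }\gamma<1.\end{cases}$$

*For $\gamma=1$, no sequence with $e(q)\to0$ beats the constant encoder in the limit. If frames have a non-atomic law and $\gamma>1$, the loss is unbounded below, even for a decoder that predicts $X_t$ from $(X_{<t},F_t)$ alone.*

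App. A.1 contains the proof. Informally, a nat about the bag earns as much as a nat about the content and costs no more. The last statement does not need $S$ to be finite, so it also covers the continuous model of [1].

**Joint posterior:** Here $\mathcal L_\gamma=I(Y;F|B)-(\gamma-1)I(B;F)$, so the encoder pays for what its codes reveal about the permutation. To measure this penalty, fix $s$. For a bounded function $g\ge0$ of the pose, put $\bar g=\frac1T\sum_t g(D_t)$ and

$$\mathrm{ent}_B(g)=\frac1T\sum_t g(D_t)\log\frac{g(D_t)}{\bar g},\qquad \mathrm{Ent}_\mu(g)=\int g\log\frac{g}{\mu(g)}\,d\mu .$$

Let $\kappa$ be the infimum of $\mathbb E\,\mathrm{ent}_B(g)/\mathrm{Ent}_\mu(g)$ over $s$ and nonconstant $g$. This is the hypergraph entropy constant of [15], with poses as vertices and videos as hyperedges.

**Proposition 2.** *For all dynamics and all $T\ge2$:*

1. *The window contains $(1,\gamma^*)$ and is contained in $(1,\gamma^*]$. For $1<\gamma<\gamma^*$,*
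$$\mathcal L_\gamma(q)-\min\mathcal L_\gamma\ge(\gamma-1)H(S|F)+(1-\gamma/\gamma^*)\,I(Y;F|S).$$
2. *With $c_T=\frac{\log T!}{T\log T}\in[\frac12,1)$,*
$$c_T\,\kappa\le1-1/\gamma^*\le\kappa .$$
*Both constants are optimal for every $T$.*
3. *The window is nonempty if and only if every content has finitely many poses, and these are connected by the relation of appearing in a common video with positive probability.*

App. A.2 contains the proof. The idea behind the last item is that naming a pose of probability $p$ reveals about $\log(1/p)$ nats, of which the shuffle hides at most $\log T$. For any $\gamma>1$, a sufficiently rare set of poses is therefore worth naming.

### 4.2 Optimal Codes for Long Sequences

**Regular dynamics:** Fix $s$. Suppose that $(D_t)$ is stationary on $k\ge2$ poses, with $0<\mu_1\le\dots\le\mu_k$, and view $B$ as a vector of counts. We call the dynamics *regular* if:

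- **(D1)** $\mathbb E\|B-T\mu\|^2=O(T)$.
- **(D2)** For every $R$ there is $C_R$ such that, for large $T$, all count vectors $b$ with $\|b-T\mu\|\le R\sqrt T$ satisfy $C_R^{-1}\le T^{(k-1)/2}P(B=b)\le C_R$.

Independent frames are regular. So is every irreducible Markov chain in which each pose can be held for one step. Indeed, Kolmogorov [16] proves a nondegenerate Gaussian local limit for the counts whenever the visit vectors of the cycles generate $\mathbb Z^k$, and the self-loops ensure this.

**Hard codes:** Write $q_d=q(\cdot|s,d)$. An encoder *realizes* a partition of the poses if the $q_d$ are equal within cells and mutually singular across cells. Let $\mathcal P_j$ isolate each of the $j$ rarest poses and merge all the others, for $0\le j<k$, with ties broken arbitrarily. Let $H_j$ be its entropy under $\mu$.

**Proposition 3.** *For regular dynamics there is $T_0$ such that, for all $T\ge T_0$ and all $\gamma>1$, the minimum of $\Lambda_s$ is attained and every minimizer realizes some $\mathcal P_j$. Moreover:*

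1. *If $\gamma\log T/(2T)\to\theta<\infty$, then $j$ eventually minimizes $H_j-\theta j$.*
2. *For $T\ge T_0$, the infimum defining $\gamma_s^*$ is attained by a partition, and*
$$\boxed{\ \gamma^*_s=(1+o(1))\,\frac{2T}{\log T}\,\min_{1\le j<k}\frac{H_j}{j}.\ }$$

App. A.3 contains the proof. Each additional cell reveals one exact count, worth about $\frac12\log T$ nats, while the KL term charges about $T$ times the entropy of the partition. Rare poses give the cheapest counts. The main work is to exclude every soft encoder, however close it is to a hard one.

Splitting a cell costs at most $\log2$. Hence for $\theta>\log2$ the optimal "static" code contains the entire frame, and the flow has only the order left to model.

### 4.3 Practical Implications

The penalty $I(Y;F|B)$ never exceeds $\log T!$, which is too little for continuous poses. An unbounded penalty results from using the permuted posteriors as priors:

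$$\mathcal L'_\gamma=\sum_t\mathbb E\,KL\big(q(\cdot|X_t)\,\|\,q(\cdot|X_{\pi(t)})\big)-\gamma I(B;F).$$

This is a sequence version of the penalty in [6,7]. We show that it is exact at a finite weight.

**Proposition 4.** *Suppose that, given each $s$, the poses form a stationary reversible Markov chain whose kernel $K$ satisfies $KL(\nu K\|\mu)\le\zeta\,KL(\nu\|\mu)$ for all $\nu$, with $\zeta<1$. Put $\bar\zeta=T^{-2}\sum_{t,u}\zeta^{|t-u|}$. For $0<\gamma<1-\bar\zeta$, the minimizers of $\mathcal L'_\gamma$ are exactly the disentangled encoders.*

App. A.4 contains the proof. Pose information decays between frames and is charged for, while content is free.

**Summary:** The shuffle disentangles when all codes are charged, the poses are finite and connected, and $1<\alpha/\beta<\gamma^*$. At fixed $T$, arbitrarily large ratios are safe only if the content determines the bag.

## 5 Examples

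The following values are consequences of Props. 2 and 3 and Eq. (4) below.

| Dynamics given each content | Threshold $\gamma^*$ |
|---|---|
| Infinitely many poses | $1$ (empty window) |
| $T=8$, any dynamics on at least 1024 poses | at most $10/7$ |
| $T=8$, independent and uniform on 1024 poses | between $1.22$ and $1.24$ |
| $k$ equally likely poses, regular, $T\to\infty$ | $\sim\dfrac{2T\log k}{(k-1)\log T}$ |

**Abrupt leakage:** For equally likely poses, $H_j=\log k-\frac{k-j}{k}\log(k-j)$ is strictly concave in $j$. In long videos, the optimum therefore jumps directly from the content to the whole frame.

**Gradual leakage:** For $\mu=(0.01,0.09,0.90)$, the rarest pose enters the code at $\theta\approx0.056$. The other two separate at $\theta\approx0.302$.

**Continuous poses:** Let a standard Gaussian pose be held with probability $1-a$ and otherwise be replaced by $rD_t+\sqrt{1-r^2}\,\xi_t$, with fresh standard Gaussian noise and $a,r\in(0,1)$. These dynamics satisfy the assumptions of [1], and their window is empty. Prop. 4 applies with $\zeta=1-a+ar^2$, by convexity and Ornstein-Uhlenbeck entropy decay [17].

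**Limitations:** Our results concern population optima over unrestricted function classes. They do not contradict the experiments of [1], where architecture and optimization supply further biases. We do not address identifiability of the dynamic code. Prop. 3 fixes the dynamics and gives no explicit $T_0$. For short videos we bound the threshold but do not describe the minimizers above it.

## 6 Conclusion

A shuffle separates the bag of frames from their order, and only the KL term can then separate the content from the bag. We characterized when it does so and solved the resulting optimization for long videos with regular dynamics. It remains open whether, for independent frames, a hard code is optimal at every length.

## A Proofs

### A.1 Proof of Proposition 1

We have $I(X;\bar F)\ge H(S)-H(S|\bar F)$ and $I(B;F)\le H(S)+I(Y;F|S)$. Hence

$$\mathcal L^{\rm pool}_\gamma\ge-(\gamma-1)H(S)-e(q).$$

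The constant encoder has loss $0$, which settles $\gamma\le1$.

Let $\gamma>1$. Give frames labels $z(x)\in\{1,\dots,N\}$, let $A$ be the bag of labels, and use experts $\mathcal N(z(x),\tau^2)$. The pooled law depends only on the sum of the labels, so $I(X;\bar F)\le H(A)$. As $\tau\to0$, $I(B;F)\to H(A)$. Refining the labels so that they generate the Borel σ-field gives $\inf\mathcal L^{\rm pool}_\gamma\le-(\gamma-1)H(B)$. Since $H(B)=H(S)+H(B|S)$, the bound on $e(q)$ follows.

For non-atomic frames, choose labels with $z(Y_1)$ uniform. Their sum takes at most $TN$ values, so $I(X;\bar F)\le\log(TN)$. Each $(X,F_t)$ has the law of $(X,F_1)$, so the restricted decoder gains

$$\sum_t I(X_t;F_t|X_{<t})=I(X;F_1)\ge I(Y_1;F_1)-\log T.$$

As $\tau\to0$, the right side tends to $\log(N/T)$. Finally, $\log(TN)-\gamma\log(N/T)\to-\infty$ as $N\to\infty$. ∎

### A.2 Proof of Proposition 2

**The window:** Disentangled encoders have loss $-(\gamma-1)H(S)$. For $1<\gamma<\gamma^*$, insert $\Lambda_s\ge(1-\gamma/\gamma^*)I_s(Y;F)$ into Eq. (3). For $\gamma>\gamma^*$, some $\Lambda_s$ can be made negative. For $\gamma\le1$, the constant encoder is a minimizer. This proves item 1.

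From now on we fix $s$ and condition on it. Note that $1-1/\gamma_s^*=\inf_q I(Y;F|B)/I(Y;F)$.

**Lower bound:** Bristiel and Caputo [15, Lemma 4.1, the entropic form of Cor. 1.14] prove that every law $\nu$ on permutations of $T$ items, with coordinate marginals $\nu_t$, satisfies

$$KL(\nu\|\mathrm{unif})\ge c_T\sum_t KL(\nu_t\|\mathrm{unif}).$$

Applying this to the posterior of $\pi$ given $(X,F)$ yields

$$I(Y;F|B)=I(\pi;F|X)\ge c_T\sum_t I(\pi(t);F|X)\ge c_T\,T\,I(\pi(1);F_1|X).$$

Let $g_f(d)$ be the density of $(Y_1,F_1)$ with respect to the product of its marginals. Then

$$I(\pi(1);F_1|X)=\int\mathbb E\,\mathrm{ent}_B(g_f)\,P_{F_1}(df)\ge\kappa\int\mathrm{Ent}_\mu(g_f)\,P_{F_1}(df)=\kappa\,I(Y_1;F_1).$$

The inequality defining $\kappa$ extends to unbounded $g_f$ by truncation, because $0\le\mathrm{ent}_B(g)\le\bar g\log T$. The encoder is memoryless, so $I(Y;F)\le T\,I(Y_1;F_1)$. The lower bound follows.

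**Upper bound:** For bounded $g$ and small $\tau$, let $F_t$ be Bernoulli with mean $\tau g(Y_t)$. Let $W$ be $Y$, $B$ or a constant, and put $g_t^W=\mathbb E[g(Y_t)|W]$. This equals $g(Y_t)$, $\bar g$ or $\mu(g)$ respectively.

Given $W$, the pattern with a single one in slot $t$ has probability $\tau g_t^W+O(\tau^2)$. Patterns with several ones have probability $O(\tau^2)$. Therefore

$$H(F|W)=T\tau\mu(g)(1-\log\tau)-\tau\sum_t\mathbb E[g_t^W\log g_t^W]+o(\tau).$$

Taking differences gives $I(Y;F)=T\tau\,\mathrm{Ent}_\mu(g)+o(\tau)$ and $I(Y;F|B)=T\tau\,\mathbb E\,\mathrm{ent}_B(g)+o(\tau)$. Let $\tau\to0$ and optimize over $g$ and $s$.

**Optimal constants:** If the content determines the bag, then $\kappa=1$ and $\gamma^*=\infty$, so the upper bound is attained.

For the lower bound, take independent uniform poses on $k\ge T$ values. By [15, Thm. 1.1], a uniformly random $T$-subset has entropy constant $\log T/\log k$. Restricting to videos without repeated poses gives

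$$\kappa\ge\Big(1-\tfrac1k\tbinom T2\Big)\frac{\log T}{\log k}.$$

The lossless encoder has $I(Y;F|B)\le\log T!$ and $I(Y;F)=T\log k$. Thus

$$\Big(1-\tfrac1k\tbinom T2\Big)\frac{\log T!}{T\log k}\le c_T\kappa\le1-\frac1{\gamma^*}\le\frac{\log T!}{T\log k}.\tag{4}$$

Letting $k\to\infty$ shows that $c_T$ cannot be improved.

**Nonempty window:** By items 1 and 2, the window is nonempty exactly when $\kappa>0$. The indicator of a set of mass $p$ gives

$$\kappa\le\frac{\log T}{\log(1/p)}.$$

So $\kappa=0$ if $\mu$ is not finitely supported. If the poses are disconnected, the indicator of a component gives $\kappa=0$.

In the finite connected case, normalize $\mu(g)=1$, so that $g\le1/\mu_{\min}$. Then $\mathrm{Ent}_\mu(g)\le\mathrm{Var}_\mu(g)$. Strong convexity of $u\log u$ gives $\mathrm{ent}_B(g)\ge\frac{\mu_{\min}}2\mathrm{var}_B(g)$, where $\mathrm{var}_B$ is the variance within the video. By connectivity, the quadratic form $\mathbb E\,\mathrm{var}_B$ vanishes only on constants, so it dominates a positive multiple of $\mathrm{Var}_\mu$. Hence $\kappa>0$. ∎

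### A.3 Proof of Proposition 3

We condition on $s$ and drop it from the notation. For a partition $\mathcal P$, let $Z_t$ be the cell of $Y_t$, and let $A$ be the vector of cell counts. For an encoder $q$, put

$$\delta=H(Z_1|F_1),\qquad\epsilon=I(Y_1;F_1|Z_1).$$

Then $q$ realizes $\mathcal P$ exactly when $\delta=\epsilon=0$. In that case its loss is $\Lambda(\mathcal P)=H(Z)-\gamma H(A)$. We call $\int\sqrt{q_dq_{d'}}$ the *affinity* of two poses.

The first lemma shows that soft distinctions inside a cell cost much and gain little.

**Lemma 1.** *Suppose that each cell is connected by pairs of affinity at least $\eta>0$. Then $I(B;F|Z)\le C\epsilon$ and $I(Y;F|Z)\ge(T-C)\epsilon$, where $C$ depends only on $\eta$ and the dynamics.*

*Proof.* Let $\bar q_i$ be the law of $F_1$ given $Z_1=i$, and let $Q_Z=\bigotimes_t\bar q_{Z_t}$. For $d$ in cell $i$ we have $KL(q_d\|\bar q_i)\le\epsilon/\mu_1$. Put

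$$\Delta=\mathbb E\,KL(P_{F|B,Z}\|Q_Z),\qquad\Delta_0=\mathbb E\,KL(P_{F|Z}\|Q_Z).$$

Then $I(B;F|Z)=\Delta-\Delta_0$ and $I(Y;F|Z)=T\epsilon-\Delta_0$. Since $0\le\Delta_0\le\Delta$, it suffices to prove $\Delta\le C\epsilon$.

By convexity, the divergence inside $\Delta$ is at most $T\epsilon/\mu_1$. By (D1), the event that some $B_d<T\mu_d/2$ has probability $O(1/T)$. It contributes $O(\epsilon)$, and we now work outside it.

Given $(B,Z)$, the poses in each cell are arranged uniformly and independently of the other cells. The divergence is therefore a sum over cells. Fix a cell with $n$ slots and reference law $\bar q=\sum_dw_dq_d$, where $w$ is $\mu$ conditioned on the cell. Let $\nu_d=B_d/n\ge\mu_1/2$ and $q_\nu=\sum_d\nu_dq_d$. The law $P$ of the cell's $n$ codes has all marginals equal to $q_\nu$. So, as in [12],

$$KL(P\|\bar q^{\otimes n})=KL(P\|q_\nu^{\otimes n})+n\,KL(q_\nu\|\bar q).\tag{5}$$

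We will use that $\chi^2\le4L\cdot KL$ when the likelihood ratio $r$ is at most $L$. This follows from $(r-1)^2\le4L(\sqrt r-1)^2$ and the bound of squared Hellinger distance by KL.

For the second term of Eq. (5), Cauchy-Schwarz gives

$$KL(q_\nu\|\bar q)\le\chi^2(q_\nu\|\bar q)\le\chi^2(\nu\|w)\sum_dw_d\,\chi^2(q_d\|\bar q)\le C\epsilon\,\|B/T-\mu\|^2.$$

By (D1), its expected contribution is $O(\epsilon)$.

For the first term, list the cell's poses with multiplicity as $d_1,\dots,d_n$, and set $M_{tu}=\frac1n\int q_{d_t}q_{d_u}/q_\nu$. This matrix is doubly stochastic and positive semidefinite, with eigenvalues $1=\omega_1\ge\omega_2\ge\dots\ge0$. Han and Niles-Weed [13, Sec. 1.2] prove that, if $\omega_2<1$,

$$1+\chi^2(P\|q_\nu^{\otimes n})=\frac{n^n}{n!}\,\mathrm{perm}(M)\le\prod_{i\ge2}\frac1{1-\omega_i}.$$

Since $KL\le\log(1+\chi^2)$, we get $KL(P\|q_\nu^{\otimes n})\le(\mathrm{tr}\,M-1)/(1-\omega_2)$. The numerator satisfies

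$$\mathrm{tr}\,M-1=\sum_d\nu_d\chi^2(q_d\|q_\nu)\le\frac8{\mu_1}\sum_d\nu_dKL(q_d\|q_\nu)\le\frac8{\mu_1}\sum_d\nu_dKL(q_d\|\bar q)\le\frac{8\epsilon}{\mu_1^2}.$$

It remains to bound the gap. If $\omega_2>0$, take an eigenvector for it orthogonal to the constants. Equal poses give equal rows, so this eigenvector is a function $\phi$ of the pose, and

$$(1-\omega_2)\mathrm{Var}_\nu\phi=\sum_{d<d'}\nu_d\nu_{d'}(\phi_d-\phi_{d'})^2\int\frac{q_dq_{d'}}{q_\nu}.$$

By Cauchy-Schwarz, each integral is at least the squared affinity. By connectivity, some pair of affinity at least $\eta$ has $|\phi_d-\phi_{d'}|\ge(\max\phi-\min\phi)/k$. Thus $1-\omega_2\ge(\mu_1\eta/2k)^2$. ∎

The second lemma shows that even slight confusion between cells blurs their counts.

**Lemma 2.** *There is $c_0>0$, depending only on the dynamics, with the following property. For each $\delta_0>0$ and all sufficiently large $T$, every partition and encoder with $\delta\le\delta_0$ satisfy*

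$$H(A|F)\ge c_0\,\frac{\delta}{\delta_0}\,\log T.$$

*Proof.* Assume $\delta>0$. We first reduce to independent frames. Let $n=\lfloor\sqrt T\rfloor$, and let $E$ be the event that the counts of $Y_{n+1:T}$ lie within $2\sqrt T$ of $(T-n)\mu$. Under $\mu^{\otimes T}$ it has probability at least $3/4$, and it implies $\|B-T\mu\|\le4\sqrt T$.

Both the law of $Y$ and $\mu^{\otimes T}$ are uniform given the counts, and both satisfy (D2). Hence $P(Y=y)\ge c_1\mu^{\otimes T}(y)$ on $E$, for some $c_1>0$. The law of $Y$ is therefore a mixture that gives weight at least $3c_1/4$ to $\mu^{\otimes T}(\cdot|E)$. Under this component, $Y_{1:n}$ is i.i.d. and independent of the remaining frames. Revealing the component and $Y_{n+1:T}$ gives

$$H(A|F)\ge\tfrac34c_1\Phi,$$

where $\Phi$ is the entropy of the counts of $Z_{1:n}$ given $F_{1:n}$, for i.i.d. frames.

We next reduce to one count. Let $h$ be binary entropy. Let $r_t^i=P(Z_t=i|F_t)$ if this is at most $1/2$, and $r_t^i=0$ otherwise. At most one cell has posterior above $1/2$, so the indicators of the other cells determine $Z_t$. Thus $\delta\le\sum_i\mathbb E\,h(r_1^i)$. Fix $i$ with $\mathbb E\,h(r_1^i)\ge\delta/k$, and drop the superscript.

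Given the codes, the count of cell $i$ is $N=\sum_{t\le n}\xi_t$ plus an independent variable, where the $\xi_t\sim\mathrm{Bernoulli}(r_t)$ are independent. Hence $\Phi\ge\mathbb E\,G$, where $G$ is the entropy of $N$ for the realized codes.

Put $\rho=\sum_tr_t$ and $U=\sum_th(r_t)$. Since $r_t\le1/2$, we have $|\mathbb Ee^{\mathrm ivN}|\le e^{-\rho\sin^2(v/2)}$. Fourier inversion gives

$$\max_mP(N=m)\le\int_0^1e^{-\rho u^2}du\le(1+\rho)^{-c_2}$$

for an absolute $c_2\in(0,1]$. Such a constant exists because the integral is $1-\rho/3+O(\rho^2)$ near zero, is below $1$ for $\rho>0$, and is $O(\rho^{-1/2})$ at infinity. Therefore $G\ge c_2\log(1+\rho)$.

Given $N$, the vector $\xi$ has at most $n^N$ values, so $U\le G+\rho\log n$. With $\ell=1+\log n$, either $G\ge U/\ell$ or $\rho\ge U/\ell$. In both cases

$$G\ge c_2\log(1+U/\ell)=c_2\,U\psi(U),\qquad\text{where }\psi(u)=\int_0^1\frac{dv}{\ell+uv}.$$

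The function $\psi$ is convex and decreasing. Since $U$ is a sum of independent variables in $[0,1]$, we have $\mathbb EU^2\le\mathbb EU\,(1+\mathbb EU)$. Jensen's inequality under the size-biased law of $U$ gives

$$\mathbb E[U\psi(U)]\ge\mathbb EU\cdot\psi(1+\mathbb EU).$$

The function $x\psi(1+x)=\frac{x}{1+x}\log(1+\frac{1+x}{\ell})$ is increasing, and $\mathbb EU\ge n\delta/k$. Hence

$$\Phi\ge c_2\frac{n\delta}{k}\,\psi\Big(1+\frac{n\delta}k\Big)\ge\frac{c_2\delta}{k}\,n\psi(1+n\delta_0).$$

Finally, $n\psi(1+n\delta_0)\sim\log T/(2\delta_0)$ as $T\to\infty$, independently of the encoder. ∎

**Comparing partitions:** Put $\theta=\gamma\log T/(2T)$. Let $\mathcal P$ have $j+1$ cells and entropy $H(\mathcal P)$ under $\mu$. Given $A$, the sequence $Z$ is uniformly arranged, so (D1) and Stirling's formula give $H(Z)=TH(\mathcal P)+o(T)$.

We also have $H(A)=(j/2+o(1))\log T$. For the upper bound, each of the $j$ free counts has variance $O(T)$, and hence entropy at most $\frac12\log T+O(1)$. For the lower bound, the event $\|B-T\mu\|\le R\sqrt T$ has probability $1-O(R^{-2})$. On it, each value of $A$ comes from $O_R(T^{(k-1-j)/2})$ count vectors, so it has probability $O_R(T^{-j/2})$ by (D2). Condition on this event, and let $T$ and then $R$ grow.

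Uniformly for bounded $\theta$, we obtain

$$\Lambda(\mathcal P)/T=H(\mathcal P)-\theta j+o(1).\tag{6}$$

For $i\le j$, the $i$ lightest cells of $\mathcal P$ weigh at least $\mu_1+\dots+\mu_i$. The cell masses of $\mathcal P_j$ thus majorize those of $\mathcal P$, and $H(\mathcal P)\ge H_j$. By strict Schur concavity, equality forces the $j$ lightest cells to weigh $\mu_1+\dots+\mu_j$. Any $j+1$ poses weigh more than this, so those cells are singletons and $\mathcal P$ is a choice of $\mathcal P_j$. By Eq. (6), for large $T$ and bounded $\theta$, every best partition is some $\mathcal P_j$.

**Excluding soft encoders:** Fix $0<\theta_0<\min_{j\ge1}H_j/j$. We claim that, for large $T$ and all $\theta\in[\theta_0,1]$, every encoder that realizes no partition is strictly worse than the best partition.

Suppose otherwise, and take counterexamples with $T\to\infty$. Pass to a subsequence along which all affinities converge. Let $\mathcal P$ consist of the connected components of the graph of pairs with a positive limit. Lemma 1 then applies with a fixed $\eta$.

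The most probable pose given $F_1$ lies in the wrong cell with probability at most the sum of the affinities across cells. This sum tends to zero, so $\delta\to0$ by Fano's inequality. Lemma 2 thus applies eventually with $\delta_0=c_0\theta_0$.

The chain rule gives

$$I(Y;F)=H(Z)-H(Z|F)+I(Y;F|Z),$$
$$I(B;F)=H(A)-H(A|F)+I(B;F|A).$$

Here $H(Z|F)\le T\delta$. Also, $Z$ and $B$ are independent given $A$, so $I(B;F|A)\le I(B;F,Z|A)=I(B;F|Z)$. The two lemmas now yield

$$\Lambda(q)-\Lambda(\mathcal P)\ge\delta\Big(\frac{\gamma\log T}{\theta_0}-T\Big)+\epsilon\,(T-C-C\gamma)\ge T\delta+\frac T2\epsilon$$

for large $T$, because $\gamma\log T\ge2\theta_0T$ and $\gamma=o(T)$. The left side is nonpositive by assumption. Hence $\delta=\epsilon=0$ and $q$ realizes $\mathcal P$, a contradiction.

**Remaining weights:** At $\theta=\theta_0$, Eq. (6) makes $\mathcal P_0$ the only best partition for large $T$. Every encoder that does not realize it therefore has $\Lambda>0$, and this persists when $\gamma$ decreases.

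At $\theta=1$, the only best partition is $\mathcal P_{k-1}$, because $H_{j+1}-H_j\le\log2<1$. The excess

$$\Lambda(q)-\Lambda(\mathcal P_{k-1})=\gamma H(B|F)-H(Y|F)$$

is nondecreasing in $\gamma$, so this persists when $\gamma$ increases.

This proves the description of the minimizers for all $\gamma>1$, and Eq. (6) gives item 1. Finally, $\Lambda$ takes a negative value exactly when some partition has $H(Z)<\gamma H(A)$. Hence

$$\gamma_s^*=\min_{\mathcal P\ne\mathcal P_0}\frac{H(Z)}{H(A)},$$

and the estimates of $H(Z)$ and $H(A)$ give item 2. ∎

### A.4 Proof of Proposition 4

Let $f\sim q(\cdot|X_t)$ and $J=I(X_t;f|S)$, which does not depend on $t$. Applying the contraction to the posterior of $D_t$ given $(S,f)$ gives $I(X_u;f|S)\le\zeta^{|t-u|}J$, where reversibility covers $u<t$. The variational bound used in [6] then gives

$$\mathbb E\,KL\big(q(\cdot|X_t)\|q(\cdot|X_u)\big)\ge I(X_t;f|X_u)=J-I(X_u;f|S)\ge(1-\zeta^{|t-u|})J.$$

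Also, $I(B;F)\le H(S)-H(S|F)+I(Y;F|S)$ and $I(Y;F|S)\le TJ$. Summing over $t$ and averaging over $u=\pi(t)$,

$$\mathcal L'_\gamma+\gamma H(S)\ge\gamma H(S|F)+(1-\bar\zeta-\gamma)\,I(Y;F|S).$$

The left side vanishes for disentangled encoders, and the right side is positive for all others. ∎
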